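\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Dg}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}
\title{On non-homogeneous tensor equations with entries of both signs: sharp dominance conditions and an application to higher-order Lotka-Volterra models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coexistence equilibria of a Lotka-Volterra model with higher-order interactions are the positive solutions of an equation $A_kx^{k-1}+\dots+A_2x=b$ with $b>\zero$. It has been asserted that there is exactly one such solution whenever the $A_m$ are $\mathcal S$-tensors with a common positive vector. This assertion is false, and we replace it by conditions that still allow entries of both signs. Suppose that every row has positive diagonal terms, whose highest degree is at most $3+2\sqrt2$ times their lowest degree; the degree bound is automatic for $k\le6$. Then two inequalities at a single vector $v$ give exactly one solution between $\zero$ and $v$, and this solution is positive. If $A_k$ is also an $\mathcal H^+$-tensor, one inequality is necessary and sufficient for unique positive solvability to survive all sign changes, weakenings of interactions and duplications of species. The constant $3+2\sqrt2$ cannot be increased. For arbitrary degrees and tensors that are diagonally dominant at a common vector, we find the exact threshold in terms of the dominance ratio and the spread of the carrying capacities. Under each of these conditions, together with an a priori bound in the first case, the positive equilibrium of the model is globally asymptotically stable.
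\end{abstract}

\begin{IEEEkeywords}
Tensor equation, $\mathcal S$-tensor, $\mathcal H^+$-tensor, Higher-order interactions, Lotka-Volterra model, Global stability
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} the classical Lotka-Volterra model, a coexistence equilibrium is a positive solution of a linear system, and matrix theory supplies many criteria for its existence and stability \cite{takeuchi}. For example, a purely competitive community has such an equilibrium if each species can grow when all its competitors are at their carrying capacities \cite{walters,kaykobad}. Field data and mechanistic models, however, point to higher-order interactions (HOIs), in which several species act jointly on another \cite{mayfield,letten}. Their effect on coexistence has been examined by simulation and statistical physics \cite{gibbs}, and by constructing HOIs that make a prescribed equilibrium locally stable \cite{celik}.

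With HOIs, the linear system becomes the tensor equation
\begin{equation}\label{eq:main}
F(x):=A_kx^{k-1}+\dots+A_3x^2+A_2x=b,\qquad b>\zero .
\end{equation}
Ding and Wei \cite{dingwei} proved that \eqref{eq:main} has a unique positive solution if $A_k$ is a nonsingular $\mathcal M$-tensor and the other tensors are nonpositive. This concerns mutualistic interactions only. For the homogeneous equation, extensions were proposed for $\mathcal H^+$-tensors \cite{wang} and, under a monotonicity assumption, for $\mathcal S$-tensors \cite{liu}. Solution sets of non-homogeneous equations with a structured leading tensor are studied in \cite{yan}. The main theorem of Cui, Zhao, Zhang, Jard\'on-Kojakhmetov and Cao \cite[Theorem 1]{cui} asserts a unique positive solution as soon as one vector $v>\zero$ satisfies $A_mv^{m-1}>\zero$ for all $m$. Example \ref{ex:false} below shows that both existence and uniqueness can fail under this hypothesis. It also contradicts the statement for $\mathcal H^+$-tensors in the form used in \cite[Lemma 3]{cui} and, more recently, in \cite[Lemma 2]{zhao}. An improvement of that theorem must therefore change its hypothesis.

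Other approaches to global stability with HOIs need information of a different kind. Sector conditions bound the Jacobian throughout an invariant region \cite{goh}, \cite[Corollaries 3--6]{cui}. The method of \cite{rojas} requires an equilibrium that is complex balanced after a rescaling. The conditions of this paper involve only the values of the tensors at one vector, and they also yield the existence of the equilibrium.

Our contributions are as follows. We assume throughout that each row of \eqref{eq:main} has a positive diagonal term. Firstly, suppose that the degrees of these terms differ within each row by a factor of at most $3+2\sqrt2$. We prove that two inequalities at a vector $v$ give exactly one solution in $[\zero,v]$, with no restriction on the signs or orders of the interactions (Theorem \ref{thm:main}). The results of \cite{dingwei} and \cite{walters,kaykobad} just mentioned are special cases. Secondly, if $A_k$ is also an $\mathcal H^+$-tensor, we obtain a necessary and sufficient condition for unique positive solvability of all equations that arise from \eqref{eq:main} by changing signs, weakening interactions and duplicating species (Theorem \ref{thm:exact}). Both theorems fail for every pair of degrees with a larger ratio (Theorem \ref{thm:sharp}). Thirdly, for arbitrary degrees, we quantify the common-vector hypothesis of \cite{cui} by a dominance ratio and find the exact threshold at which its conclusion becomes true (Theorem \ref{thm:theta}). Finally, we prove global asymptotic stability in each of these settings, adding an a priori bound in the first one (Theorem \ref{thm:gas}).

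The proofs adapt a known idea. A holomorphic map that sends a bounded domain strictly into itself is a contraction in a suitable metric \cite{earle}, and we prove real counterparts of this fact for the Jacobi iteration of \eqref{eq:main}. Changing coordinates to expose a contraction is also the potential method used for correlation decay \cite{lly}. The passage to the dynamics uses the doubling construction of \cite{gouze,enciso}.

\emph{Notation:} Inequalities between vectors or tensors, including strict ones, hold in every entry. We write $\zero$ and $\one$ for the vectors of zeros and ones, $[\zero,v]=\{x:\zero\le x\le v\}$, $[n]=\{1,\dots,n\}$ and $\partial_j=\partial/\partial x_j$.

\section{Tensor equations with entries of both signs}\label{sec:tensor}

This section treats the algebraic problem. After the definitions and a counterexample, we prove four lemmas and then the results on existence and uniqueness.

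\subsection{Tensors and splittings}

For a real tensor $A$ of order $m$ and dimension $n$, put
\[
(Ax^{m-1})_i=\sum_{i_2,\dots,i_m}A_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
\]
The entries $A_{i\cdots i}$ are the diagonal ones. One calls $A$ an $\mathcal S$-tensor if $Av^{m-1}>\zero$ for some $v>\zero$. The nonsingular $\mathcal M$-tensors are exactly the $\mathcal S$-tensors with nonpositive off-diagonal entries \cite{dqw}. An $\mathcal H^+$-tensor has a positive diagonal and becomes a nonsingular $\mathcal M$-tensor when each off-diagonal entry $a$ is replaced by $-|a|$.

We always consider \eqref{eq:main} together with a splitting
\[
A_m=D_m+N_m-B_m,\qquad m=2,\dots,k,
\]
into nonnegative tensors, where $D_m$ is diagonal. In the \emph{standard splitting}, $D_m$ holds the positive diagonal entries, $N_m$ the other positive entries, and $-B_m$ the negative entries. In the ecological model, these parts describe self-limitation, competition and mutualism. Unless stated otherwise, the results hold for any splitting. Define
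\begin{gather*}
f_i(t)=\sum_m(D_m)_{i\cdots i}\,t^{m-1},\qquad f(x)=(f_i(x_i))_{i\in[n]},\\
N(x)=\sum_mN_mx^{m-1},\qquad B(x)=\sum_mB_mx^{m-1},
\end{gather*}
and put $G=N-B$ and $E=N+B$. Thus $F=f+G$, the maps $N,B,E$ are nondecreasing on the nonnegative orthant, and $|\partial_jG_i|\le\partial_jE_i$ there.

Our standing assumption is that no $f_i$ vanishes identically. Each $f_i$ is then an increasing bijection of $[0,\infty)$. We denote by $p_i$ and $q_i$ the lowest and highest degrees that occur in $f_i$, and by $K_i=f_i^{-1}(b_i)$ the \emph{carrying capacity}. The nonnegative solutions of \eqref{eq:main} are the fixed points of the Jacobi map
\begin{equation}\label{eq:T}
T_i(x)=f_i^{-1}\big(b_i-G_i(x)\big),
\end{equation}
which is defined wherever $G(x)\le b$.

\subsection{A common positive vector is not enough}

\begin{example}\label{ex:false}
Let $b=\one$, $A_2=M$ and $A_3x^2=M(x_1^2,x_2^2)^\top$, where
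\[
M=\begin{pmatrix}1&2\\ 1/10&1\end{pmatrix}.
\]
Both tensors are $\mathcal S$-tensors and $\mathcal H^+$-tensors, and $v=(3,1)^\top$ certifies all these properties. With $y_i=x_i+x_i^2$, equation \eqref{eq:main} reads $My=\one$. This forces $y_1=-5/4$, so there is no nonnegative solution. The same holds for $A_3x^2=\one$. If $M$ is replaced by the matrix of ones, the tensors are still $\mathcal S$-tensors with a common vector, and the positive solutions form a curve.
\end{example}

The proof of \cite[Theorem 1]{cui} assumes that an increasing map of several variables has an increasing inverse. This fails for both choices of $M$.

\subsection{Auxiliary results}

We first separate the task of locating the solutions from that of counting them. A vector $v>\zero$ is called a \emph{ceiling} for \eqref{eq:main} if
\begin{itemize}
\item[(C1)] every $x\ge\zero$ with $f(x)-B(x)\le b$ satisfies $x\le v$, and
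\item[(C2)] there is $w>\zero$ with $f(tw)-B(tw)>b$ for all large $t$.
\end{itemize}
By (C1), a ceiling bounds every nonnegative solution. Condition (C2) will be used only for the dynamics.

\begin{lemma}\label{lem:ceiling}
If $v>\zero$ and $f(tv)-B(tv)>b$ for all $t\ge1$, then $v$ is a ceiling. This is the case if $f(v)-B(v)>b$ and
\begin{equation}\label{eq:common}
(D_m-B_m)v^{m-1}\ge\zero,\qquad m=3,\dots,k.
\end{equation}
\end{lemma}

\begin{proof}
Condition (C2) holds with $w=v$. Let $x\ge\zero$, and suppose that $t=\max_jx_j/v_j>1$, with the maximum attained at $i$. Then $f_i(x_i)-B_i(x)\ge f_i(tv_i)-B_i(tv)>b_i$, which proves (C1). Under \eqref{eq:common}, we have $f(tv)-B(tv)\ge t(f(v)-B(v))$ for $t\ge1$.
\end{proof}

The substitution $x_j\mapsto v_jx_j$ preserves the splitting and all degrees, and it turns $[\zero,v]$ into $[\zero,\one]$. The next three lemmas are stated in this normalization.

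\begin{lemma}\label{lem:contraction}
Assume $N(\one)<b<f(\one)-B(\one)$. Then $T$ maps $[\zero,\one]$ into $(0,1)^n$. Assume further that a continuous function $\psi:(0,1)\to(0,\infty)$ satisfies
\begin{equation}\label{eq:contr}
\sum_j\partial_jE_i(x)\,\psi(x_j)<f_i'(T_i(x))\,\psi(T_i(x))
\end{equation}
for all $i$ and all $x\in(0,1)^n$. Then \eqref{eq:main} has exactly one solution $x^*$ in $[\zero,\one]$. It is positive, and the iterates of $T$ converge to it geometrically from every point of $[\zero,\one]$. Moreover, $-\Lambda F'(x^*)$ is Hurwitz for every positive diagonal matrix $\Lambda$.
\end{lemma}

\begin{proof}
For $x\in[\zero,\one]$, the number $b_i-G_i(x)$ lies in $[b_i-N_i(\one),\,b_i+B_i(\one)]\subset(0,f_i(1))$. Hence $T$ maps $[\zero,\one]$ into $J^n$ for some compact interval $J\subset(0,1)$. Introduce the coordinates $\xi_j=\int_{1/2}^{x_j}dt/\psi(t)$, in which $J^n$ is again a box. In these coordinates, the $i$-th absolute row sum of the Jacobian of $T$ is
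\[
\frac{\sum_j|\partial_jG_i(x)|\,\psi(x_j)}{f_i'(T_i(x))\,\psi(T_i(x))}.
\]
By \eqref{eq:contr} and compactness, these sums are bounded on $J^n$ by a constant less than $1$. So $T$ is a contraction of this box in the maximum norm. The coordinate change is bi-Lipschitz on $J^n$, and Banach's theorem gives the claims on $x^*$ and on the iterates.

Put $\Psi=\Dg(\psi(x_1^*),\dots,\psi(x_n^*))$. By \eqref{eq:contr} at $x^*$, the matrix $\Psi^{-1}\Lambda F'(x^*)\Psi$ has a positive diagonal and is strictly diagonally dominant by rows. Gershgorin's theorem gives the last claim.
\end{proof}

To verify \eqref{eq:contr}, we use for $s\ge0$ the functions
\[
\chi_s(z)=\int_0^ze^{-sy}\,dy,\qquad \psi_s(t)=t\,\chi_s(-\log t).
\]
Thus $\psi_0(t)=-t\log t$, and $\psi_s(t)=t(1-t^s)/s$ for $s>0$. Both sides of \eqref{eq:contr} will be compared with the parallel sum \cite{anderson}
\[
h(\alpha,\beta)=\frac{\alpha\beta}{\alpha+\beta}=\min_{\lambda\in\mathbb R}\big(\lambda^2\alpha+(1-\lambda)^2\beta\big),\quad \alpha,\beta\ge0,
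\]
where $h(0,0)=0$. This function is symmetric and positively homogeneous. It is superadditive, being a minimum of linear functions, and it increases strictly when both arguments do.

\begin{lemma}\label{lem:monomial}
Let $P(x)=x_{j_1}\cdots x_{j_d}$ with $d\ge1$, where indices may repeat. Let $s\ge0$ and $\kappa=\max\{0,(d-s)/(d+s)\}$. Then, for $x\in(0,1)^n$,
\[
\sum_j\partial_jP(x)\,\psi_s(x_j)\le h\big(1-P(x),\,P(x)+\kappa\big).
\]
\end{lemma}

\begin{proof}
Write $x_j=e^{-z_j}$ and $P(x)=e^{-Z}$. Put $\gamma=\min\{1,s/d\}$, so that $\gamma=(1-\kappa)/(1+\kappa)$. Since $\chi_s$ is concave, the left side divided by $P(x)$ is
\[
\sum_{l=1}^d\chi_s(z_{j_l})\le d\,\chi_s(Z/d)\le\int_0^Ze^{-\gamma y}\,dy .
\]
The right side divided by $P(x)$ is
\[
\frac{(1-e^{-Z})(1+\kappa e^{Z})}{1+\kappa}=\int_0^Z\frac{e^{-y}+\kappa e^{y}}{1+\kappa}\,dy .
\]
The last integrand is at least $e^{-\gamma y}$, by convexity of the exponential function.
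\end{proof}

For $0<p\le q$, define
\begin{align*}
\sigma(p,q)&=\min_{p\le\mu\le q}\Big(2\mu+\frac{pq}{\mu}\Big)-p-q\\
&=\begin{cases}p,&q\le2p,\\ 2\sqrt{2pq}-p-q,&q\ge2p.\end{cases}
\end{align*}
We have $\sigma(p,q)\ge0$ if and only if $q\le(3+2\sqrt2)p$.

\begin{lemma}\label{lem:diagonal}
Let $\varphi(t)=\sum_{d=p}^qa_dt^d$ be a nonzero polynomial with $p\ge1$ and $a_d\ge0$. If $0\le s\le\sigma(p,q)$, then
\[
\varphi'(t)\,\psi_s(t)\ge h\big(\varphi(t),\,\varphi(1)-\varphi(t)\big),\qquad 0<t<1.
\]
\end{lemma}

\begin{proof}
We may assume $\varphi(1)=1$. Put $\Phi(z)=\varphi(e^{-z})$ and $g=1/\Phi-1$, so that $g(0)=0$. Let $\mu_1$ and $\mu_2$ be the first two moments of $d$ under the probability weights $a_de^{-dz}/\Phi(z)$. Then $\Phi'=-\mu_1\Phi$ and $\Phi''=\mu_2\Phi$, whence
\[
g'=\mu_1/\Phi>0,\qquad g''=(2\mu_1^2-\mu_2)/\Phi .
\]
As in the usual proof of the Kantorovich inequality, $(d-p)(q-d)\ge0$ gives $\mu_2\le(p+q)\mu_1-pq$. Since $p\le\mu_1\le q$,
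\[
\frac{g''}{g'}\ge2\mu_1+\frac{pq}{\mu_1}-p-q\ge s .
\]
So $e^{-sz}g'(z)$ is nondecreasing, and for $z>0$,
\[
g(z)\le\int_0^zg'(z)e^{-s(z-y)}\,dy=g'(z)\chi_s(z).
\]
Multiplying by $\Phi^2$ gives $\Phi(1-\Phi)\le-\Phi'\chi_s$. This is the claim at $t=e^{-z}$.
\end{proof}

\subsection{Existence and uniqueness}

The main theorem uses the degree condition
\begin{equation}\label{eq:spread}
q_i\le(3+2\sqrt2)\,p_i,\qquad i\in[n].
\end{equation}
It always holds when $k\le6$. It restricts only the diagonal terms, so the interactions may have any order.

\begin{thm}\label{thm:main}
Assume \eqref{eq:spread}. Choose $s$ with $0\le s\le\min_i\sigma(p_i,q_i)$, and put $\kappa_m=\max\{0,\frac{m-1-s}{m-1+s}\}$. Suppose that some $v>\zero$ satisfies
\begin{equation}\label{eq:test}
\begin{aligned}
b&>\sum_{m=2}^k(N_m+\kappa_mB_m)v^{m-1},\\
b&<\sum_{m=2}^k(D_m-B_m-\kappa_mN_m)v^{m-1}.
\end{aligned}
\end{equation}
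Then \eqref{eq:main} has exactly one solution $x^*$ in $[\zero,v]$. It is positive, and the iterates of \eqref{eq:T} converge to it geometrically from every point of $[\zero,v]$. If $v$ is a ceiling, in particular if \eqref{eq:common} holds, then $x^*$ is the only nonnegative solution.
\end{thm}

\begin{proof}
Normalize $v=\one$. The first assumption of Lemma \ref{lem:contraction} follows from \eqref{eq:test}. We check \eqref{eq:contr} with $\psi=\psi_s$. Fix $i$ and $x\in(0,1)^n$, and put $t=T_i(x)$ and
\begin{align*}
L&=b_i-\sum_m\big((N_m+\kappa_mB_m)\one^{m-1}\big)_i,\\
U&=b_i+\sum_m\big((B_m+\kappa_mN_m)\one^{m-1}\big)_i .
\end{align*}
By \eqref{eq:test}, $L>0$ and $U<f_i(1)$.

Each entry $c$ in row $i$ of $N_m$ or $B_m$ multiplies a monomial $P=P(x)$ of degree $m-1$. Assign to an entry of $N_m$ the pair $c\,(1-P,\,P+\kappa_m)$, and to an entry of $B_m$ the pair $c\,(P+\kappa_m,\,1-P)$. Because $f_i(t)=b_i-G_i(x)$, the sum of all these pairs is $(f_i(t)-L,\,U-f_i(t))$. Lemma \ref{lem:monomial} and superadditivity, then strict monotonicity, and then Lemma \ref{lem:diagonal} give
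\begin{align*}
\sum_j\partial_jE_i(x)\psi_s(x_j)&\le h\big(f_i(t)-L,\,U-f_i(t)\big)\\
&<h\big(f_i(t),\,f_i(1)-f_i(t)\big)\\
&\le f_i'(t)\psi_s(t).
\end{align*}
So Lemma \ref{lem:contraction} applies. The last statement follows from (C1) and Lemma \ref{lem:ceiling}.
\end{proof}

\begin{remark}
Under \eqref{eq:spread}, the choice $s=0$ is always allowed. It gives $\kappa_m=1$, and \eqref{eq:test} becomes
\begin{equation}\label{eq:blind}
E(v)<b<f(v)-E(v),
\end{equation}
which does not depend on the signs of the interactions. A larger $s$ gives a weaker condition that makes use of the signs.
\end{remark}

The next corollary covers homogeneous equations of every order. It takes the place of \cite[Lemma 3 and Corollary 1]{cui}.

\begin{cor}\label{cor:hom}
Suppose that $D_m=0$ for $m<k$, and that some $v>\zero$ satisfies
\[
N(v)<b\le D_kv^{k-1}-B(v).
\]
Then \eqref{eq:main} has exactly one nonnegative solution, and it is positive.
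\end{cor}

\begin{proof}
Here $p_i=q_i=k-1$. We take $s=k-1$, so that every $\kappa_m$ is zero. For $t\ge1$ we have $f(tv)-B(tv)\ge t^{k-1}b$. Hence, for small $\epsilon>0$, the vector $(1+\epsilon)v$ satisfies \eqref{eq:test}, and it is a ceiling by Lemma \ref{lem:ceiling}.
\end{proof}

\begin{remark}
If $A_k$ is a nonsingular $\mathcal M$-tensor and the other tensors are nonpositive, then a large multiple of any $w>\zero$ with $A_kw^{k-1}>\zero$ can serve as $v$. This recovers the theorem of \cite{dingwei}. For $k=2$, $B=0$ and $v=K$, we recover the condition of \cite{walters,kaykobad}.
\end{remark}

\subsection{A necessary and sufficient condition}

We now show that \eqref{eq:blind}, taken at the right vector, is the exact condition when only the magnitudes of the interactions are known. In this subsection \eqref{eq:main} carries its standard splitting. Making all interactions mutualistic gives the \emph{comparison equation}
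\begin{equation}\label{eq:comp}
f(x)-E(x)=b .
\end{equation}
The following lemma is the usual lattice argument for such equations.

\begin{lemma}\label{lem:greatest}
Let $A_k$ be an $\mathcal H^+$-tensor. Then the set $\Sigma(b)=\{x\ge\zero:f(x)-E(x)\le b\}$ has a greatest element $u(b)$. This vector is positive and solves \eqref{eq:comp}. Moreover, $u(b+\epsilon\one)$ decreases to $u(b)$ as $\epsilon\downarrow0$.
\end{lemma}

\begin{proof}
Choose $w>\zero$ with $(D_k-N_k-B_k)w^{k-1}>\zero$. Then
\begin{equation}\label{eq:ray}
f(tw)-E(tw)>b\quad\text{for all large }t .
\end{equation}
Lemma \ref{lem:ceiling}, applied to \eqref{eq:comp}, shows that $\Sigma(b)$ is bounded. The set is closed and contains $\zero$. Since $E$ is nondecreasing, it also contains the entrywise maximum of any two of its points. So a maximizer $u$ of $\sum_ix_i$ is its greatest element. If the $i$-th inequality were strict at $u$, we could increase $u_i$ slightly without leaving $\Sigma(b)$. Thus $u$ solves \eqref{eq:comp}, and $f(u)\ge b$ gives $u>\zero$. Finally, $u(b+\epsilon\one)$ is monotone in $\epsilon$ and is at least $u(b)$. Its limit lies in $\Sigma(b)$ and therefore equals $u(b)$.
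\end{proof}

Consider a second equation $\tilde f(y)+\tilde N(y)-\tilde B(y)=\tilde b$ of the type \eqref{eq:main}, in $\tilde n$ unknowns, and put $\tilde E=\tilde N+\tilde B$. We call it a \emph{variant} of \eqref{eq:main} if there is a map $\pi:[\tilde n]\to[n]$ such that, for all $a\in[\tilde n]$ and $x\ge\zero$,
\[
\tilde f_a=f_{\pi(a)},\qquad \tilde b_a=b_{\pi(a)},\qquad \tilde E_a(x^\pi)\le E_{\pi(a)}(x),
\]
where $x^\pi=(x_{\pi(a)})_{a\in[\tilde n]}$. Taking the identity for $\pi$, one can change the signs of the interactions and weaken them at will. Other maps allow several copies of a species, among which its effects on the others are shared. The equation \eqref{eq:main} is a variant of itself.

\begin{thm}\label{thm:exact}
Assume \eqref{eq:spread}, let $A_k$ be an $\mathcal H^+$-tensor, and let $u=u(b)$. The following are equivalent:
\begin{itemize}
\item[(a)] $E(u)<b$;
\item[(b)] every variant has exactly one positive solution;
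\item[(c)] every variant with at most $n+1$ unknowns has exactly one positive solution.
\end{itemize}
\end{thm}

\begin{proof}
Assume (a). By Lemma \ref{lem:greatest}, for small $\epsilon>0$ the vector $v=u(b+\epsilon\one)\ge u$ satisfies \eqref{eq:blind}. Every variant then satisfies \eqref{eq:spread}, and it satisfies \eqref{eq:blind} at $v^\pi$. By Theorem \ref{thm:main}, it remains to show that $v^\pi$ is a ceiling for the variant. Condition (C2) holds with $w^\pi$, by \eqref{eq:ray}. For (C1), let $y\ge\zero$ satisfy $\tilde f(y)-\tilde B(y)\le\tilde b$. Put $x_i=\max\{y_a:\pi(a)=i\}$, with $x_i=0$ if there is no such $a$. Then $y\le x^\pi$. If $\pi(a)=i$ and $y_a=x_i$, then
\[
f_i(x_i)\le b_i+\tilde E_a(x^\pi)\le b_i+E_i(x).
\]
The bound $f_i(x_i)\le b_i+E_i(x)$ is trivial if $x_i=0$. Hence $x\in\Sigma(b)$, and $y\le x^\pi\le v^\pi$. This proves (b), which clearly implies (c).

Assume (c). The comparison equation is a variant, so $u$ is its only positive solution. Fix $i$, and append to \eqref{eq:comp} the equation
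\[
f_i(x_{n+1})+E_i(x_1,\dots,x_n)=b_i .
\]
The result is a variant, with $\pi(n+1)=i$ and $\pi$ the identity on $[n]$. Its positive solution has $(x_1,\dots,x_n)=u$. Therefore $b_i-E_i(u)=f_i(x_{n+1})>0$, which is (a).
\end{proof}

The degree condition cannot be relaxed for any pair of degrees.

\begin{thm}\label{thm:sharp}
Let $p,q$ be positive integers with $q>(3+2\sqrt2)p$. There is an equation \eqref{eq:main} with $n=2$, $k=q+1$, $p_i=p$, $q_i=q$ and an $\mathcal H^+$-tensor $A_k$ that satisfies $E(u)<b$ and has at least two positive solutions. They lie in $[\zero,v]$ for a vector $v$ that satisfies \eqref{eq:blind}.
\end{thm}

\begin{proof}
Let $Q(\delta)=\delta^2-(p+q)\delta+2pq$. Its discriminant $p^2-6pq+q^2$ is a positive integer, so its roots satisfy $\delta_+-\delta_-\ge1$. Since $Q(2p)>0$, $Q(q)>0$ and $2p<(p+q)/2<q$, both roots lie in $(2p,q)$. We choose integers $e_1,e_2\in[\delta_-,\delta_+]$ such that $\delta=\sqrt{e_1e_2}$ satisfies $Q(\delta)<0$. If $(\delta_-,\delta_+)$ contains an integer, we take both equal to it. Otherwise $\delta_-$ and $\delta_+$ are consecutive integers, and we take these.

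Define $\lambda\in(0,1)$ by $(1-\lambda)p+\lambda q=\delta/2$, and put
\[
\varphi(t)=(1-\lambda)t^p+\lambda t^q,\qquad H(z)=\varphi(e^z)-\tfrac12-\tfrac12e^{\delta z}.
\]
Then $H(0)=H'(0)=0$ and
\[
H''(0)=(p+q)\frac\delta2-pq-\frac{\delta^2}2=-\frac{Q(\delta)}2>0 .
\]
So $H>0$ in a punctured neighborhood of $0$. Since $H(z)\to-1/2$ as $z\to-\infty$, the function $H$ has a negative zero. By Rolle's theorem, a nontrivial combination of four real exponentials has at most three real zeros, counted with multiplicity. Hence $H$ has no positive zero, and
\begin{equation}\label{eq:above}
\varphi(t)>\tfrac12(1+t^\delta)
\end{equation}
for all $t>1$ and for all $t<1$ close to $1$.

For $0<\theta\le1/2$, consider the equation
\begin{equation}\label{eq:counter}
\begin{aligned}
\varphi(x_1)-\theta x_2^{e_1}&=1-\theta,\\
\varphi(x_2)-\theta x_1^{e_2}&=1-\theta .
\end{aligned}
\end{equation}
Its leading tensor is diagonal with positive diagonal entries, because $e_1,e_2<q$. The vector $\one$ is a solution, so $u\ge\one$. Suppose that $u\ne\one$. The first equation then forces $u>\one$. By \eqref{eq:above},
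\[
\tfrac12(1+u_1^\delta)<\varphi(u_1)=1+\theta(u_2^{e_1}-1)\le\tfrac12(1+u_2^{e_1}).
\]
Thus $\delta\log u_1<e_1\log u_2$, and likewise $\delta\log u_2<e_2\log u_1$. Multiplying these inequalities gives $\delta^2<e_1e_2$, a contradiction. So $u=\one$, and $E(u)=\theta\one<b$ whenever $\theta<1/2$.

Next, fix $\tau<1$ close to $1$ and put $\xi=(\tau^{e_1},\tau^\delta)^\top$. Then $\xi_1^\delta=\xi_2^{e_1}$ and $\xi_2^\delta=\xi_1^{e_2}$, so \eqref{eq:above} gives $F(\xi)>b$ for $\theta=1/2$. This strict inequality persists for some $\theta<1/2$. For that $\theta$, the nondecreasing map $T$ sends $[\zero,\xi]$ into itself. By Brouwer's theorem it has a fixed point there, which is a positive solution different from $\one$. Both solutions lie below $v=u(b+\epsilon\one)$, and this vector satisfies \eqref{eq:blind} for small $\epsilon>0$.
\end{proof}

In particular, Theorem \ref{thm:exact} holds without any degree condition precisely for the orders $k\le6$.

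\subsection{The dominance threshold for arbitrary orders}

We now drop \eqref{eq:spread} and return to tensors that share a positive vector. Suppose that $v>\zero$ and $0<\theta<1$ satisfy
\begin{equation}\label{eq:dom}
(N_m+B_m)v^{m-1}\le\theta\,D_mv^{m-1},\qquad m=2,\dots,k .
\end{equation}
When all diagonal entries are positive, this implies $A_mv^{m-1}>\zero$, so \eqref{eq:dom} is a quantitative form of the hypothesis in \cite{cui}. The right-hand side $b$ enters through the spread of the carrying capacities,
\[
\eta=\frac{\max_iK_i/v_i}{\min_iK_i/v_i}\ge1 .
\]

\begin{thm}\label{thm:theta}
Let $k\ge2$. If \eqref{eq:dom} holds and
\begin{equation}\label{eq:threshold}
\theta\,\eta^{k-1}<(1-\theta)^{k-1},
\end{equation}
then \eqref{eq:main} has exactly one nonnegative solution, and it is positive. Conversely, let $\theta\in(0,1)$ and $\eta\ge1$ violate \eqref{eq:threshold}. Then some equation with $n=3$ satisfies \eqref{eq:dom}, has spread $\eta$, and has no positive solution.
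\end{thm}

\begin{proof}
Put $q=k-1$. Multiplying $v$ by a positive number changes neither \eqref{eq:dom} nor $\eta$. By \eqref{eq:threshold}, we may therefore assume $\theta^{1/q}<K_i/v_i<1-\theta$ for all $i$. We normalize $v=\one$ and divide each row by $f_i(1)$. Then $f_i(1)=1$ and
\begin{equation}\label{eq:norm}
E_i(\one)\le\theta<\min\{K_i^q,\,1-K_i\},\qquad K_i^q\le b_i\le K_i .
\end{equation}
Hence $N(\one)<b<f(\one)-B(\one)$, and $\one$ is a ceiling by Lemma \ref{lem:ceiling}. It suffices to prove \eqref{eq:contr} for $\psi(t)=\min\{t,1-t\}$.

For a monomial $P=x_{j_1}\cdots x_{j_d}$ and $x\in(0,1)^n$,
\[
\sum_j\partial_jP\,\psi(x_j)\le P\sum_{l=1}^d\Big(\frac1{x_{j_l}}-1\Big)\le P\Big(\frac1P-1\Big)=1-P .
\]
Summing over row $i$ and writing $t=T_i(x)$, we obtain
\begin{equation}\label{eq:input}
\begin{aligned}
\sum_j\partial_jE_i(x)\psi(x_j)&\le E_i(\one)-E_i(x)\le\theta-|G_i(x)|\\
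&=\theta-|f_i(t)-f_i(K_i)| .
\end{aligned}
\end{equation}

We claim that, for every integer $d\ge1$ and all $t,c\in(0,1)$,
\begin{equation}\label{eq:power}
\Gamma(t):=d\,t^{d-1}\psi(t)+|t^d-c^d|\ge\min\{c^d,\,1-c\}.
\end{equation}
Let $t_d=d/(d+1)\ge1/2$. There are three cases.
\begin{itemize}
\item If $t\le t_d$, then $d\psi(t)\ge t$. So $\Gamma(t)\ge t^d+|t^d-c^d|\ge c^d$.
\item If $c\le t_d<t$, then $\Gamma'(y)=d(d-1)y^{d-2}(1-y)\ge0$ on $(t_d,1)$. So $\Gamma(t)\ge\Gamma(t_d)\ge c^d$.
\item If $t,c>t_d$, we use $(1+1/d)^{d-1}\le d$. This is clear for $d=1,2$, and it follows from $e<3$ for $d\ge3$. It gives $d\,y^{d-1}\ge1$ on $[t_d,1]$. So $\Gamma(t)\ge1-t+|t-c|\ge1-c$.
\end{itemize}
Take $c=K_i$, and average \eqref{eq:power} over $d$ with the coefficients of $f_i$ as weights. The differences $t^d-K_i^d$ all have the same sign, so \eqref{eq:norm} yields
\[
f_i'(t)\psi(t)+|f_i(t)-f_i(K_i)|>\theta .
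\]
Together with \eqref{eq:input}, this proves \eqref{eq:contr}.

For the converse, consider
\[
x_1-\theta x_2=\eta,\qquad x_2-\theta x_1=\eta,\qquad x_3^q+\theta x_1^q=1 .
\]
This equation satisfies \eqref{eq:dom} with $v=\one$, and $K=(\eta,\eta,1)^\top$. Every solution has $x_1=\eta/(1-\theta)$. Hence $x_3^q\le0$ if \eqref{eq:threshold} fails.
\end{proof}

\begin{remark}
If $\theta\eta^q>(1-\theta)^q$, the last example can be modified so that every $A_m$ is strictly diagonally dominant. Add $\epsilon>0$ to all diagonal entries, and keep $K$ by setting $b=f(K)$. For a nonnegative solution, $y=\min\{x_1,x_2\}$ satisfies $(1-\theta)y+\epsilon\sum_{d=1}^qy^d\ge\eta$. For small $\epsilon$, this gives $\theta x_1^q>1+q\epsilon=b_3$, which is impossible.
\end{remark}

\section{General higher-order Lotka-Volterra model}

We apply these results to the model
\begin{equation}\label{eq:lv}
\dot x_i=r_ix_i\big(b_i-F_i(x)\big),\qquad r_i>0,\quad i\in[n].
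\end{equation}
The model of \cite{cui} is the case $k=3$, $b=\one$, with interaction tensors $-A_2$ and $-A_3$. The equilibria at which no absent species has a positive growth rate are the solutions of the polynomial complementarity problem
\begin{equation}\label{eq:pcp}
x\ge\zero,\qquad F(x)\ge b,\qquad x^\top(F(x)-b)=0 .
\end{equation}

\begin{thm}\label{thm:gas}
Suppose that one of the following holds for \eqref{eq:main}:
\begin{itemize}
\item[(i)] the hypotheses of Theorem \ref{thm:main}, with $v$ a ceiling;
\item[(ii)] it is a variant of an equation that satisfies the hypotheses and condition (a) of Theorem \ref{thm:exact};
\item[(iii)] conditions \eqref{eq:dom} and \eqref{eq:threshold}.
\end{itemize}
Then, for all $r_i>0$, the positive equilibrium $x^*$ of \eqref{eq:lv} is locally exponentially stable and attracts every solution with $x(0)>\zero$. It is also the only solution of \eqref{eq:pcp}.
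\end{thm}

\begin{proof}
The proof of Theorem \ref{thm:exact} reduces (ii) to (i). In case (iii), we scale $v$ as in the proof of Theorem \ref{thm:theta}. In all cases, $v$ is then a ceiling, $N(v)<b$, and Lemma \ref{lem:contraction} applies on $[\zero,v]$. The Jacobian of \eqref{eq:lv} at $x^*$ is $-\Dg(r_ix_i^*)F'(x^*)$, which is Hurwitz by that lemma.

Let $x(0)>\zero$. The solution stays positive. By (C2), there is $\zeta>x(0)$ with $f(\zeta)-B(\zeta)>b$. At a first time when some $x_i$ equals $\zeta_i$, we would have $\dot x_i\le r_i\zeta_i(b_i-f_i(\zeta_i)+B_i(\zeta))<0$, which is impossible. So the solution is bounded and exists for all $t\ge0$. Let $\overline x$ and $\underline x$ be its entrywise upper and lower limits.

For every $\epsilon>0$ and all large $t$, monotonicity and continuity of $N$ and $B$ give
\begin{align*}
-G_i(x(t))&\le B_i(\overline x)-N_i(\underline x)+\epsilon,\\
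-G_i(x(t))&\ge B_i(\underline x)-N_i(\overline x)-\epsilon .
\end{align*}
Every positive solution of the scalar equation $\dot y=r_iy(c-f_i(y))$ tends to $f_i^{-1}(\max\{c,0\})$. By scalar comparison and $\epsilon\downarrow0$,
\begin{equation}\label{eq:limits}
\begin{aligned}
f_i(\overline x_i)&\le\max\{0,\,b_i+B_i(\overline x)-N_i(\underline x)\},\\
f_i(\underline x_i)&\ge\max\{0,\,b_i+B_i(\underline x)-N_i(\overline x)\}.
\end{aligned}
\end{equation}
The first line implies $f(\overline x)-B(\overline x)\le b$, so $\overline x\le v$ by (C1). As $N(v)<b$, the second entry of each maximum is positive. With $S(y,z)=f^{-1}(b+B(y)-N(z))$, the inequalities \eqref{eq:limits} become
\begin{equation}\label{eq:sub}
\overline x\le S(\overline x,\underline x),\qquad \underline x\ge S(\underline x,\overline x).
\end{equation}

Following \cite{gouze,enciso}, consider the doubled equation
\[
f(y)+N(z)-B(y)=b,\qquad f(z)+N(y)-B(z)=b .
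\]
At the vector $(v,v)$, each part of its splitting takes, order by order, the same values as the corresponding part of \eqref{eq:main} at $v$. Its diagonal polynomials and carrying capacities are also the same. So the proof of Theorem \ref{thm:main} or \ref{thm:theta} applies to it. Its only solution in $[\zero,v]^2$ is therefore $(x^*,x^*)$, and the iteration
\[
y^{(l+1)}=S(y^{(l)},z^{(l)}),\qquad z^{(l+1)}=S(z^{(l)},y^{(l)})
\]
converges to that point from $(y^{(0)},z^{(0)})=(\overline x,\underline x)$. The map $S$ is nondecreasing in its first argument and nonincreasing in its second. By \eqref{eq:sub} and induction, $y^{(l)}$ is nondecreasing and $z^{(l)}$ is nonincreasing. Hence $\overline x\le x^*\le\underline x$, that is, $x(t)\to x^*$.

Finally, let $x$ solve \eqref{eq:pcp}. For each $i$, either $F_i(x)=b_i$ or $x_i=0$, and in both cases $f_i(x_i)-B_i(x)\le b_i$. So $x\le v$. If $x_i=0$, then $F_i(x)\le N_i(v)<b_i$, contrary to \eqref{eq:pcp}. Thus $x$ is a positive solution of \eqref{eq:main}, and $x=x^*$.
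\end{proof}

\section{Cooperative, two-faction and competitive models}

For the model with pairwise and three-body interactions, a single criterion covers all sign patterns, including competition between two factions. We use the standard splitting in this section and the next.

\begin{cor}\label{cor:quad}
Let $k=3$ and $b=\one$. Suppose that some $v>\zero$ satisfies $(D_3-B_3)v^2\ge\zero$ and
\begin{equation}\label{eq:quad}
\begin{aligned}
N_2v+N_3v^2+\tfrac13B_3v^2&<\one,\\
(D_2-B_2)v+(D_3-B_3)v^2-\tfrac13N_3v^2&>\one .
\end{aligned}
\end{equation}
Then \eqref{eq:lv} has a unique positive equilibrium, which is globally asymptotically stable in the positive orthant.
\end{cor}

\begin{proof}
Since $q_i\le2\le2p_i$, we may take $s=1$. This gives $\kappa_2=0$ and $\kappa_3=1/3$. Now apply Theorems \ref{thm:main} and \ref{thm:gas}.
\end{proof}

In the cooperative case $N=0$, the hypotheses read
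\[
A_3v^2\ge\zero,\qquad \tfrac13B_3v^2<\one<A_2v+A_3v^2 .
\]
In the purely competitive case $B=0$, they read
\[
N_2v+N_3v^2<\one<D_2v+D_3v^2-\tfrac13N_3v^2 .
\]
Neither case needs irreducibility or prior knowledge of the equilibrium. For competition of a single order, the classical test at the carrying capacities remains valid without any loss.

\begin{cor}
Let $F(x)=(D_k+N_k)x^{k-1}$ with any $k\ge2$. If $N_kK^{k-1}<b$, then \eqref{eq:lv} has a unique positive equilibrium, which is globally asymptotically stable in the positive orthant.
\end{cor}

\begin{proof}
Corollary \ref{cor:hom} applies with $v=K$, and its proof verifies case (i) of Theorem \ref{thm:gas}.
\end{proof}

\section{Numerical examples}

The following computations are exact. Firstly, consider three species with $b=\one$ and
\begin{align*}
F_1(x)&=x_1+x_1^2+\tfrac34x_2-\tfrac12x_2x_3,\\
F_2(x)&=x_2+x_2^2-\tfrac49x_3+\tfrac89x_1^2,\\
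F_3(x)&=x_3+x_3^2-\tfrac18x_1-\tfrac34x_1x_2 .
\end{align*}
Both orders contain competitive and mutualistic terms. At $v=\one$, the left sides of \eqref{eq:quad} are $(\frac{11}{12},\frac89,\frac14)^\top$ and $(\frac32,\frac{34}{27},\frac98)^\top$, and $(D_3-B_3)v^2=(\frac12,1,\frac14)^\top$. Substitution shows that $x^*=(\frac12,\frac23,\frac34)^\top$ is an equilibrium. By Corollary \ref{cor:quad}, it attracts all positive solutions, whatever the rates $r_i$.

Secondly, let $k=3$ and take $v=K$, so that $\eta=1$. Condition \eqref{eq:threshold} becomes
\[
\theta<\frac{3-\sqrt5}{2}=0.3819\ldots
\]
Below this value, every community that satisfies \eqref{eq:dom} has a globally stable coexistence equilibrium, for any number of species and any signs. At this value, three species suffice to lose coexistence. The corresponding threshold without HOIs is $1/2$.

Finally, take $(p,q)=(1,6)$ in Theorem \ref{thm:sharp}. Then $Q(\delta)=(\delta-3)(\delta-4)$, so $e_1=3$, $e_2=4$ and
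\[
\varphi(t)=\frac{6-\sqrt3}{5}\,t+\frac{\sqrt3-1}{5}\,t^6 .
\]
For $\theta$ slightly below $1/2$, equation \eqref{eq:counter} satisfies $E(u)<b$ and has at least two positive solutions. By Theorem \ref{thm:exact}, no equation of degree at most five with a leading $\mathcal H^+$-tensor behaves in this way.

\section{Conclusion}

A common positive vector does not by itself give a non-homogeneous tensor equation a unique positive solution. We have obtained that conclusion from conditions that relate the vector to the right-hand side and allow interactions of both signs. When the diagonal degrees of each row differ by a factor of at most $3+2\sqrt2$ and the leading tensor is an $\mathcal H^+$-tensor, the inequality $E(u)<b$ characterizes unique positive solvability of all variants, and this factor is optimal. For arbitrary orders, $\theta\eta^{k-1}<(1-\theta)^{k-1}$ is the exact threshold in the class \eqref{eq:dom}. In both settings, the solution is a globally stable equilibrium of the Lotka-Volterra model. These sharpness statements concern families of equations, and an individual equation may have a unique positive solution without meeting our conditions. We have not determined whether the sign-dependent weights, such as the factor $1/3$ in \eqref{eq:quad}, can be lowered.

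\end{document}
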